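\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[body={15.5cm,21cm}, top=3cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator{\Lim}{Lim}
\DeclareMathOperator{\Var}{Var}
\def\E{\mathsf{E}}
\def\P{\mathsf{P}}
\def\Q{\mathsf{Q}}
\def\bE{\bar{\mathsf{E}}}
\def\F{\mathcal{F}}
\def\G{\mathcal{G}}
\def\K{\mathcal{K}}
\def\cC{\mathcal{C}}
\def\cD{\mathcal{D}}
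\def\cE{\mathcal{E}}
\def\cP{\mathcal{P}}
\def\cT{\mathcal{T}}
\def\cU{\mathcal{U}}
\def\cZ{\mathcal{Z}}
\def\R{\mathbb{R}}
\def\eps{\varepsilon}

\begin{document}
\title{Dynkin Games under Nonlinear Expectation\\ with Partial and Asymmetric Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study zero-sum Dynkin games in which the payoff is evaluated by a backward stochastic differential equation (BSDE) and the players stop according to two arbitrary subfiltrations of a Brownian filtration. For Lipschitz drivers and pointwise ordered, continuous, square integrable obstacles, we prove that the game has a value in mixed strategies. The number of stopping times needed for an $\eps$-optimal strategy does not depend on the subfiltrations. The same holds for bounded obstacles and drivers of the form $\frac{\gamma}{2}|z|^2+o(|z|^2)$ satisfying the usual local Lipschitz condition. For drivers $f(z)$ with $f(0)=0$ and a gradient of at most linear growth, we obtain a complete classification. All games with bounded data have a value in mixed strategies if and only if $f(z)/|z|^2$ converges at infinity. All such games with a common subfiltration have a value in pure stopping times if and only if $f(z)=b\cdot z+\frac{\gamma}{2}|z|^2$. The main tool is a double limit property of the solution map of a Lipschitz BSDE.
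\end{abstract}

\textbf{MSC-classification}: 60H10, 60G40, 91A15, 91A27

\section{Introduction}

In a Dynkin game on $[0,T]$, two players choose stopping times $\tau$ and $\sigma$, and the first receives from the second the amount
\begin{equation}\label{payoff}
R(\tau,\sigma)=\xi I_{\{\tau\wedge\sigma=T\}}+L_\tau I_{\{\tau<T,\tau\leq\sigma\}}+U_\sigma I_{\{\sigma<\tau\}}.
\end{equation}
Cvitani\'c and Karatzas \cite{CK} identified the value of this game with the solution to a BSDE reflected between $L$ and $U$. In the recursive version of the game, the expectation of the payoff is replaced by the solution to
\begin{equation}\label{bsde}
y^{\tau,\sigma}_t=R(\tau,\sigma)+\int_t^T I_{\{s<\tau\wedge\sigma\}}f(s,y^{\tau,\sigma}_s,z^{\tau,\sigma}_s)ds-\int_t^T z^{\tau,\sigma}_sdB_s.
\end{equation}
This covers drift ambiguity, recursive utility and nonlinear pricing rules \cite{EPQ}. When both players observe the whole filtration $\mathbb F$, the recursive game has a value in stopping times, which is again given by a doubly reflected BSDE (see \cite{BY,DQS}).

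To treat an agent who observes only a subfiltration $\mathbb G=\{\G_t\}_{t\in[0,T]}$, Hu, Huang and Li \cite{HHL} introduced BSDEs with conditional reflection, which contain the mean reflected equations of \cite{BEH} with linear loss. Li \cite{Li} extended them to two barriers:
\begin{equation}\label{dcr}
\begin{cases}
Y_t=\xi+\int_t^T f(s,Y_s,Z_s)ds-\int_t^T Z_sdB_s+(K^+_T-K^+_t)-(K^-_T-K^-_t),\\
\E[L_t|\G_t]\leq \E[Y_t|\G_t]\leq \E[U_t|\G_t],\\
\int_0^T\E[Y_t-L_t|\G_t]dK^+_t=\int_0^T\E[U_t-Y_t|\G_t]dK^-_t=0,
\end{cases}
\end{equation}
where $K^\pm$ are nondecreasing and $\mathbb G$-adapted. For a general driver, Corollary 4.1 in \cite{Li} represents $\E[Y_t|\G_t]$ by a game whose payoff involves the unknown $(Y,Z)$. The recursive game with criterion $\E[y_t^{\tau,\sigma}|\G_t]$ is solved in Theorem 4.3 of \cite{Li} under two restrictions: the driver is affine, and its adjoint process is $\mathbb G$-adapted.

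A separate line of work allows the players to have different information, but keeps the expectation linear. After \cite{Grun,GG}, De Angelis, Merkulov and Palczewski \cite{DMP} proved that such games have a value in randomized stopping times for general filtrations; see \cite{DPS} for a martingale characterization of the saddle points. Their proof uses the fact that the expected payoff is bilinear in the conditional distribution functions of the two stopping times, and these range over weakly compact sets. For a nonlinear driver, the payoff is not even determined by these distribution functions (Example \ref{example}). Dynamic programming is not available either, because the players do not observe the continuation value $y^{\tau,\sigma}$.

The present paper asks whether the recursive game has a value when the driver is nonlinear and the information is arbitrary. Let the players use stopping times of subfiltrations $\mathbb G^1$ and $\mathbb G^2$. Suppose that the obstacles are continuous and square integrable, with $L\leq U$ and $L_T\leq\xi\leq U_T$. Theorem \ref{main} states that, for every Lipschitz driver, the game with criterion $\E[y_0^{\tau,\sigma}]$ has a value in mixed strategies. We need no convexity of $f$, no Mokobodzki condition and no assumption on $\mathbb G^1,\mathbb G^2$. Moreover, there are $\eps$-optimal strategies which mix at most $N$ stopping times, where $N$ does not depend on the subfiltrations. For bounded obstacles, the theorem extends to drivers $\frac\gamma2|z|^2+o(|z|^2)$ with the usual local Lipschitz condition. As in \cite{BLQ}, mixing means that the players draw lotteries and the recursive payoffs are averaged over the outcomes.

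Neither the randomization nor the growth condition can be removed. Consider bounded data and drivers $f(z)$ with $f(0)=0$ whose gradient grows at most linearly. Theorem \ref{classification} shows that
\begin{align*}
\text{a pure value exists whenever }\mathbb G^1=\mathbb G^2&\iff f(z)=b\cdot z+\tfrac\gamma2|z|^2\text{ for some }b,\gamma,\\
\text{a mixed value always exists}&\iff f(z)/|z|^2\text{ converges as }|z|\to\infty.
\end{align*}
Thus, in this class, every nonlinear Lipschitz driver admits games that require randomization although the players have the same information. For the convex driver $f(z)=\frac12z_1^2$ in dimension two, there are games without any value. We also show that, for a nonlinear Lipschitz driver, the value need not be given by \eqref{dcr}.

In place of compactness, we use Grothendieck's double limit condition \cite{Gro}, whose relation to the minimax theorem is known (see \cite{Young,HLM}). Our task is to verify it for \eqref{bsde} when the stopping times lie on a grid. We work with random variables that can be approximated by finite sums of products, each factor depending on the strategy of one player. The main new step is Proposition \ref{propZ}: this class is preserved by passing from a random variable to the integrand of its martingale representation. It is then preserved by the Picard iteration. The negative result comes from the opposite phenomenon. If $f(z)/|z|^2$ does not converge, each player gains by basing her decision on a later and shorter Brownian increment than her opponent.

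Section 2 collects the facts on general zero-sum games and introduces the above class. The existence of the value is proved in Section 3 and the classification in Section 4. Section 5 approximates the value by matrix games. Quadratic drivers are reduced to Lipschitz ones in the Appendix.

\section{Zero-sum games in a general framework}

Let $\Lambda_1,\Lambda_2$ be nonempty sets and let $J:\Lambda_1\times\Lambda_2\to\R$ be bounded. We write $\Delta(\Lambda_i)$ for the finitely supported probability measures on $\Lambda_i$, and $\Delta_N(\Lambda_i)$ for those with at most $N$ atoms. The function $J$ is extended bilinearly to $\Delta(\Lambda_1)\times\Delta(\Lambda_2)$.

\begin{definition}
A $\delta$-ladder of length $k$ consists of $a_1,\dots,a_k\in\Lambda_1$ and $b_1,\dots,b_k\in\Lambda_2$ such that, for some $\alpha\in\R$,
\[
J(a_n,b_m)\leq\alpha\ \text{ if } n\leq m,\qquad J(a_n,b_m)\geq\alpha+\delta\ \text{ if } n>m.
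\]
We call $J$ stable if, for every $\delta>0$, the lengths of its $\delta$-ladders are bounded.
\end{definition}

Stability is a uniform version of the double limit condition. The next result is a variant of the minimax theorems in \cite{Young,HLM}. We include the proof in order to keep track of the supports.

\begin{proposition}\label{minimax}
Suppose that the extension of $J$ to $\Delta(\Lambda_1)\times\Delta(\Lambda_2)$ has no $\delta$-ladder of length $k$, and let $N=2k^2$. Then there exist $\mu\in\Delta_N(\Lambda_1)$ and $\nu\in\Delta_N(\Lambda_2)$ such that
\[
\sup_{a}J(a,\nu)-\inf_bJ(\mu,b)\leq2\delta.
\]
\end{proposition}

\begin{proof}
If not, there is a number $\alpha$ with
\[
\sup_{\mu\in\Delta_N(\Lambda_1)}\inf_bJ(\mu,b)<\alpha<\alpha+\delta<\inf_{\nu\in\Delta_N(\Lambda_2)}\sup_aJ(a,\nu).
\]
Let $\mu_1,\dots,\mu_n$ have at most $N$ atoms altogether. The convex hull of $\{(J(\mu_i,b))_{i\leq n}:b\in\Lambda_2\}$ meets $(-\infty,\alpha)^n$. Otherwise, a separating hyperplane would give a convex combination $\mu$ of the $\mu_i$ with $\inf_bJ(\mu,b)\geq\alpha$. By Carath\'eodory's theorem, there is therefore $\nu_n\in\Delta_{n+1}(\Lambda_2)$ with $J(\mu_i,\nu_n)<\alpha$ for $i\leq n$. Symmetrically, if $\nu_1,\dots,\nu_n$ have at most $N$ atoms altogether, there is $\mu_{n+1}\in\Delta_{n+1}(\Lambda_1)$ with $J(\mu_{n+1},\nu_i)>\alpha+\delta$ for $i\leq n$. Start from a Dirac measure $\mu_1$ and alternate these two steps. Since $k(k+3)/2\leq N$, we can continue up to $\mu_k,\nu_k$. This produces a $\delta$-ladder of length $k$, a contradiction.
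\end{proof}

We now set up a way to exclude long ladders. Fix a free ultrafilter $\cU$ on $\mathbb N$. For a bounded array $x=(x^{k,n,m})$ of real numbers, put
\[
\Lim_+x=\lim_{n\to\cU}\lim_{m\to\cU}\lim_{k\to\cU}x^{k,n,m},\qquad
\Lim_-x=\lim_{m\to\cU}\lim_{n\to\cU}\lim_{k\to\cU}x^{k,n,m}.
\]
Suppose that $J$ is not stable. Then, for some $\delta>0$ and each $k\geq2$, there is a $\delta$-ladder $(a^{k,n},b^{k,m})_{n,m\leq k}$. Defining the remaining terms arbitrarily, we obtain
\begin{equation}\label{gap}
\Lim_-J(a^{k,n},b^{k,m})\geq\Lim_+J(a^{k,n},b^{k,m})+\delta.
\end{equation}

Let $(\bar\Omega,\bar\F,\bar\P)$ be a probability space with expectation $\bE$, and let $\K\subset\bar\F$ be a $\sigma$-algebra. A \emph{kernel} is a family $X=(X^{k,n,m})$ of random variables which is bounded in $L^{3/2}(\bar\P)$. It is a \emph{row kernel} if it does not depend on $m$, and a \emph{column kernel} if it does not depend on $n$. A single random variable is regarded as a constant kernel. Operations on kernels are performed index by index, and the indices are often omitted. We use the seminorms
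\[
[X]_q=\max\{\Lim_+\|X\|_{q},\Lim_-\|X\|_{q}\},\qquad [X]=[X]_{3/2}.
\]

\begin{definition}
A kernel is $\K$-elementary if it is a finite linear combination, with constant coefficients, of kernels $I_{F^{k,n}}I_{G^{k,m}}$ with $F^{k,n},G^{k,m}\in\K$. We denote by $\cC(\K)$ the set of $\K$-measurable kernels $X$ such that, for every $\eps>0$, there is a $\K$-elementary $X'$ with $[X-X']\leq\eps$.
\end{definition}

The set $\cC(\K)$ is a vector space. It contains every $\K$-measurable kernel that is a $[\cdot]$-limit of its elements.

\begin{lemma}\label{algebra}
\begin{itemize}
\item[(i)] Every $\K$-measurable row or column kernel which is bounded in $L^2$ belongs to $\cC(\K)$.
\item[(ii)] If $X,W\in\cC(\K)$ and $W$ is uniformly bounded, then $XW\in\cC(\K)$.
\item[(iii)] Let $g:\bar\Omega\times\R^q\to\R$ be $\K\otimes\mathcal B(\R^q)$-measurable and uniformly Lipschitz in the second variable, with $g(\cdot,0)\in L^2$. If $X\in\cC(\K)^q$, then $g(\cdot,X)\in\cC(\K)$.
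\end{itemize}
\end{lemma}

\begin{proof}
For (i), round $XI_{\{|X|\leq\ell\}}$ down to a multiple of $1/\ell$. The result is elementary, and its $L^{3/2}$-distance to $X$ is at most $\ell^{-1}+\|X\|_2^{4/3}\ell^{-1/3}$.

Elementary kernels form an algebra, and each of them takes finitely many values. If $X',W'$ are elementary, then $[XW-X'W']\leq\sup|W|\,[X-X']+\sup|X'|\,[W-W']$. Choosing first $X'$ and then $W'$ proves (ii).

For (iii), the Lipschitz condition allows us to assume that the components of $X$ are elementary. Then $g(\cdot,X)=\sum_xg(\cdot,x)I_{\{X=x\}}$ is a finite sum. Each $I_{\{X=x\}}$ is a polynomial in the components of $X$, so (i) and (ii) apply.
\end{proof}

A \emph{partition sequence} in a $\sigma$-algebra $\K'$ is a sequence $\cD=(\cD^k)$ of finite sub-$\sigma$-algebras of $\K'$ whose number of atoms is bounded by some $r$. We list the atoms as $H_1^k,\dots,H_r^k$, allowing empty sets. The proof of the next lemma is an energy increment argument of the kind used for weak regularity lemmas \cite{FK,Tao}.

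\begin{lemma}\label{partition}
Let $\K,\K'\subset\bar\F$ be $\sigma$-algebras, let $F^{k,n},G^{k,m}\in\K'$ and let $\eps>0$. There is a partition sequence in $\K'$ such that, with the convention $0/0=0$,
\begin{equation}\label{eqpartition}
\Big[\bE[I_FI_G|\K]-\sum_{j=1}^r\frac{a_jb_j}{\pi_j}\Big]_2\leq\eps,
\end{equation}
where $a_j=\bE[I_{F\cap H_j}|\K]$, $b_j=\bE[I_{G\cap H_j}|\K]$ and $\pi_j=\bE[I_{H_j}|\K]$.
\end{lemma}

\begin{proof}
For a partition sequence $\cD$, let $\Pi_\cD=\bE[\cdot|\K\vee\cD^k]$ and
\[
e_F(\cD)=\lim_{n\to\cU}\lim_{k\to\cU}\|\Pi_\cD I_{F^{k,n}}\|_2^2,\qquad
e_G(\cD)=\lim_{m\to\cU}\lim_{k\to\cU}\|\Pi_\cD I_{G^{k,m}}\|_2^2.
\]
Both quantities lie in $[0,1]$ and increase under refinement. Choose $\cD$ for which $e_F+e_G$ is within $\eps^2$ of its supremum. Since $\Pi_\cD I_F=\sum_jI_{H_j}a_j/\pi_j$, and likewise for $G$, the kernel in \eqref{eqpartition} is
\[
D=\bE[I_F(I_G-\Pi_\cD I_G)|\K]=\bE[I_G(I_F-\Pi_\cD I_F)|\K].
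\]
Fix $n$ and let $\cD'$ be the partition sequence $(\cD^k\vee\sigma(F^{k,n}))_k$. For this $n$ we have $D=\bE[I_F(\Pi_{\cD'}I_G-\Pi_\cD I_G)|\K]$. Hence
\[
\lim_{m\to\cU}\lim_{k\to\cU}\|D\|_2^2\leq\lim_{m\to\cU}\lim_{k\to\cU}\big(\|\Pi_{\cD'}I_G\|_2^2-\|\Pi_\cD I_G\|_2^2\big)=e_G(\cD')-e_G(\cD)\leq\eps^2.
\]
As $n$ is arbitrary, $\Lim_+\|D\|_2\leq\eps$. Exchanging the roles of $F$ and $G$ gives $\Lim_-\|D\|_2\leq\eps$.
\end{proof}

\begin{proposition}\label{condexp}
If $X\in\cC(\bar\F)$, then $\bE[X|\K]\in\cC(\K)$ for every $\sigma$-algebra $\K\subset\bar\F$. Moreover, $\Lim_+\bE[X]=\Lim_-\bE[X]$.
\end{proposition}

\begin{proof}
Conditional expectation is a linear contraction of $L^{3/2}$, so we may take $X=I_FI_G$. In \eqref{eqpartition}, $a_j$ is a row kernel and $b_j/\pi_j$ is a column kernel. Both are $\K$-measurable with values in $[0,1]$, and the first claim follows from Lemma \ref{algebra}. When $\K$ is trivial, an elementary kernel is a finite sum of products $x^{k,n}\tilde x^{k,m}$ of bounded real arrays. On such a product $\Lim_+$ and $\Lim_-$ agree. This gives the second claim.
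\end{proof}

\section{Recursive Dynkin games with partial information}

Let $B$ be a $d$-dimensional Brownian motion and let $\F_0$ be a $\sigma$-algebra independent of $B$. We denote by $\mathbb F=\{\F_t\}_{t\in[0,T]}$ the augmented filtration generated by $\F_0$ and $B$. The space $\mathcal S^2$ consists of the continuous adapted processes with square integrable supremum, and $\mathcal H^2$ of the progressively measurable processes in $L^2(dt\otimes d\P)$. A \emph{subfiltration} is any nondecreasing family of $\sigma$-algebras $\G_t\subset\F_t$.

The driver $f:\Omega\times[0,T]\times\R\times\R^d\to\R$ is progressively measurable for each $(y,z)$. We assume (H2) and one of (H1), (H1$'$).
\begin{itemize}
\item[(H1)] $f(\cdot,0,0)\in\mathcal H^2$, and $|f(t,y,z)-f(t,y',z')|\leq\lambda(|y-y'|+|z-z'|)$ for some $\lambda>0$.
\item[(H1$'$)] $L$ and $U$ are bounded, and there are $\lambda>0$ and $\gamma\in\R$ such that
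\begin{gather}
|f(t,0,0)|\leq\lambda,\quad|f(t,y,z)-f(t,y',z')|\leq\lambda|y-y'|+\lambda(1+|z|+|z'|)|z-z'|,\label{quad}\\
\lim_{|z|\to\infty}\sup_{t,\omega}\Big|\frac{f(t,0,z)}{|z|^2}-\frac\gamma2\Big|=0.\label{iso}
\end{gather}
\item[(H2)] $L,U\in\mathcal S^2$ satisfy $L\leq U$, and $\xi$ is $\F_T$-measurable with $L_T\leq\xi\leq U_T$.
\end{itemize}

For $\mathbb F$-stopping times $\tau,\sigma\leq T$, equation \eqref{bsde} has a unique solution in $\mathcal S^2\times\mathcal H^2$ under (H1) (see \cite{EPQ}). Under (H1$'$) it has a unique solution with bounded first component (see the Appendix). After $\tau\wedge\sigma$, the solution equals $(R(\tau,\sigma),0)$. By the standard a priori estimates, the criterion
\[
J(\tau,\sigma)=\E[y_0^{\tau,\sigma}]
\]
is bounded. Given subfiltrations $\mathbb G^1,\mathbb G^2$, let $\cT^i$ be the set of $\mathbb G^i$-stopping times with values in $[0,T]$. The game has a \emph{pure value} if $\sup_{\cT^1}\inf_{\cT^2}J=\inf_{\cT^2}\sup_{\cT^1}J$. It has a \emph{mixed value} $V$ if
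\[
\sup_{\mu\in\Delta(\cT^1)}\inf_{\sigma\in\cT^2}J(\mu,\sigma)=\inf_{\nu\in\Delta(\cT^2)}\sup_{\tau\in\cT^1}J(\tau,\nu)=V.
\]
In both cases, the left-hand side never exceeds the right-hand side.

For use in the Appendix, we treat under (H1) the more general criterion $J_\Phi(\tau,\sigma)=\E[\Phi(y_0^{\tau,\sigma})]$, where $\Phi$ is nondecreasing and Lipschitz. We begin with a one-sided estimate. Put $S=\sup_t(|L_t|+|U_t|)$, so that $|R(\tau,\sigma)|\leq S$.

\begin{lemma}\label{estimate}
Assume (H1) and (H2). There is a constant $C$ with the following property. For two pairs of $\mathbb F$-stopping times, write $R=R(\tau,\sigma)$, $R'=R(\tau',\sigma')$, $\theta=\tau\wedge\sigma$ and $\theta'=\tau'\wedge\sigma'$. Then
\[
J_\Phi(\tau',\sigma')-J_\Phi(\tau,\sigma)\leq C\|(R'-R)^+\|_2+C\Big\|\int_{\theta\wedge\theta'}^{\theta\vee\theta'}(|f(s,0,0)|+S)ds\Big\|_2.
\]
\end{lemma}

\begin{proof}
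Let $\hat\theta=\theta\vee\theta'$, and let $y,y'$ be the two solutions. The first solves the BSDE with driver $I_{\{s<\hat\theta\}}f(s,\cdot,\cdot)-I_{\{\theta\leq s<\hat\theta\}}f(s,R,0)$, and similarly for the second. Linearization (see \cite{EPQ}) gives a positive process $\Gamma$, with $\|\sup_t\Gamma_t\|_2$ bounded in terms of $\lambda$ and $T$, such that
\[
y'_0-y_0=\E\Big[\Gamma_T(R'-R)+\int_\theta^{\hat\theta}\Gamma_sf(s,R,0)ds-\int_{\theta'}^{\hat\theta}\Gamma_sf(s,R',0)ds\Big|\F_0\Big].
\]
Now use $\Phi(y_0')-\Phi(y_0)\leq C(y'_0-y_0)^+$ and the Cauchy--Schwarz inequality.
\end{proof}

We apply Section 2 on $\bar\Omega=[0,T]\times\Omega$, with $\bar\F=\mathcal B([0,T])\otimes\F_T$ and $\bar\P=T^{-1}dt\otimes\P$. Random variables are viewed as processes that are constant in time, so that $\F_T\subset\bar\F$. Let $\cP$ be the progressive $\sigma$-algebra. For an integrable process $g$ and an integrable $\F_T$-measurable $\zeta$,
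\[
\bE[g|\F_T]=\frac1T\int_0^Tg_sds,\qquad \bE[\zeta|\cP]_t=\E[\zeta|\F_t].
\]
For $\zeta\in L^{3/2}(\F_T)$, define $\cZ(\zeta)$ by $\zeta=\E[\zeta|\F_0]+\int_0^T\cZ_t(\zeta)dB_t$. The Burkholder--Davis--Gundy and Doob inequalities show that $\cZ$ is bounded from $L^{3/2}(\P)$ to $L^{3/2}(\bar\P)$.

\begin{proposition}\label{propZ}
If $\zeta\in\cC(\F_T)$, then $\cZ(\zeta)\in\cC(\cP)^d$.
\end{proposition}

\begin{proof}
By linearity and boundedness of $\cZ$, we may take $\zeta=I_FI_G$ with $F^{k,n},G^{k,m}\in\F_T$. Let $M_t=\E[\zeta|\F_t]$ and $\eps\in(0,1)$. We approximate $M$ by a semimartingale whose integrand belongs to $\cC(\cP)^d$ and whose drift is bounded independently of $\eps$.

\textbf{Step 1.} Apply Lemma \ref{partition} with $\K=\cP$ and $\K'=\F_T$. The processes $a_j,b_j,\pi_j$ are continuous martingales with $0\leq a_j,b_j\leq\pi_j$ and $\sum_j\pi_j=1$. Denote their integrands by $z^a_j,z^b_j,z^\pi_j$, and set
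\[
\rho_j=\pi_j+\frac\eps r,\qquad\phi_j=\frac{a_j}{\rho_j},\qquad\psi_j=\frac{b_j}{\rho_j},\qquad\hat M=\sum_{j=1}^r\frac{a_jb_j}{\rho_j}.
\]
Then $\phi_j,\psi_j,\hat M$ take values in $[0,1]$. Since $|a_jb_j/\pi_j-a_jb_j/\rho_j|\leq\eps/r$, the difference $D=M-\hat M$ satisfies
\begin{equation}\label{Dsmall}
|D|\leq1,\qquad[D]_2\leq2\eps.
\end{equation}
It\^o's formula gives $d\hat M=\hat ZdB+v\,dt$, where
\[
\hat Z=\sum_{j}\big(\psi_jz^a_j+\phi_jz^b_j-\phi_j\psi_jz^\pi_j\big),\qquad
v=\sum_j\frac1{\rho_j}(z^a_j-\phi_jz^\pi_j)\cdot(z^b_j-\psi_jz^\pi_j).
\]
Here $\phi_j,z_j^a,z_j^\pi$ are row kernels and $\psi_j,z_j^b$ are column kernels, all bounded in $L^2$. Hence $\hat Z\in\cC(\cP)^d$ by Lemma \ref{algebra}.

\textbf{Step 2.} The same formula, applied to $a_j^2/\rho_j$, yields
\[
\E\int_0^T\frac1{\rho_j}|z^a_j-\phi_jz^\pi_j|^2dt\leq\E\Big[\frac{a_j(T)^2}{\rho_j(T)}\Big]\leq\P(H_j).
\]
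The analogous bound holds for $b_j$. Summing over $j$ and using the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{drift}
\E\int_0^T|v_t|dt\leq1,
\end{equation}
whatever the size of the partition.

\textbf{Step 3.} Let $W=\cZ(\zeta)-\hat Z$, so that $dD=WdB-v\,dt$. It\^o's formula for $D^2$, with \eqref{Dsmall} and \eqref{drift}, gives $\E\int_0^T|W_t|^2dt\leq3$. For $\kappa>0$, the convex function $\chi(x)=\sqrt{\kappa^2+x^2}$ satisfies $|\chi'|\leq1$, $\kappa\leq\chi\leq\kappa+1$ on $[-1,1]$, and $\chi''\geq1/(3\kappa)$ on $[-\kappa,\kappa]$. Applying It\^o's formula to $\chi(D)$, we find
\[
\E\int_0^T|W_t|^2I_{\{|D_t|\leq\kappa\}}dt\leq12\kappa.
\]
On $\{|D|>\kappa\}$ we use the H\"older and Chebyshev inequalities. With norms taken under $\bar\P$ and a constant $C$ depending only on $T$,
\[
\|W\|_{3/2}\leq C\sqrt\kappa+\|W\|_2\,\bar\P(|D|>\kappa)^{1/6}\leq C\sqrt\kappa+C\big(\|D\|_2/\kappa\big)^{1/3}.
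\]
Taking $\kappa=\sqrt\eps$ and using \eqref{Dsmall}, we get $[\cZ(\zeta)-\hat Z]\leq C\eps^{1/6}$. Since $\eps$ is arbitrary, the claim follows.
\end{proof}

Let $\mathbb D_\ell=\{jT2^{-\ell}:0\leq j\leq2^\ell\}$.

\begin{proposition}\label{stable}
Assume (H1) and (H2), and fix $\ell$. The restriction of $J_\Phi$ to pairs of $\mathbb D_\ell$-valued $\mathbb F$-stopping times is stable, and so is its extension to finitely supported measures.
\end{proposition}

\begin{proof}
Let $\tau=(\tau^{k,n})$ and $\sigma=(\sigma^{k,m})$ be families of such stopping times, and let $(y,z)$ be the corresponding family of solutions to \eqref{bsde}. By \eqref{gap}, the first claim follows once we show that $\Lim_+$ and $\Lim_-$ agree on $\E[\Phi(y_0)]$.

By Lemma \ref{algebra}, the kernel $R=\sum_{s,t\in\mathbb D_\ell}R(s,t)I_{\{\tau=s\}}I_{\{\sigma=t\}}$ belongs to $\cC(\F_T)$. The kernel $\eta_s=I_{\{s<\tau\}}I_{\{s<\sigma\}}$ is $\cP$-elementary. Consider the Picard iteration which starts from $(y^0,z^0)=0$ and is given by
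\[
g^j=\eta f(\cdot,y^j,z^j),\quad\zeta^j=R+\int_0^Tg^j_sds,\quad y^{j+1}=\bE[\zeta^j|\cP]-\int_0^\cdot g^j_sds,\quad z^{j+1}=\cZ(\zeta^j).
\]
The contraction constant depends only on $\lambda$ and $T$. Hence the iterates are bounded in $L^2(\bar\P)$ and converge there to $(y,z)$, uniformly in $(k,n,m)$.

Suppose that $(y^j,z^j)\in\cC(\cP)^{1+d}$. Then $g^j\in\cC(\cP)$ by Lemma \ref{algebra}. For fixed $t$, Proposition \ref{condexp} gives
\[
\int_0^tg^j_sds=T\,\bE[I_{[0,t]}g^j|\F_T]\in\cC(\F_T).
\]
In particular, $\zeta^j\in\cC(\F_T)$. Since $\|\int_s^tg_u^jdu\|_2\leq C|t-s|^{1/2}$ uniformly in the indices, the process $\int_0^\cdot g_s^jds$ is a uniform $L^2(\bar\P)$-limit of step processes in $\cC(\bar\F)$. It is progressive, so it belongs to $\cC(\cP)$ by Proposition \ref{condexp}. Propositions \ref{condexp} and \ref{propZ} now show that $(y^{j+1},z^{j+1})\in\cC(\cP)^{1+d}$.

By induction and passage to the limit, $(y,z)\in\cC(\cP)^{1+d}$. Therefore
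\[
y_0=\E\Big[R+\int_0^T\eta_sf(s,y_s,z_s)ds\Big|\F_0\Big]\in\cC(\F_0),
\]
and $\Phi(y_0)\in\cC(\F_0)$. The last assertion of Proposition \ref{condexp} proves the first claim.

For the second claim, pass to $\Omega\times[0,1]^2$ with Lebesgue measure on $[0,1]^2$, and add the two new coordinates to $\F_0$. To $\mu=\sum_ip_i\delta_{\tau_i}$, associate the stopping time which equals $\tau_i$ when the first coordinate lies in the $i$-th of consecutive intervals of lengths $p_i$. Do the same for $\nu$ with the second coordinate. By uniqueness for \eqref{bsde}, the criterion of this pair on the enlarged space is $J_\Phi(\mu,\nu)$. So it suffices to apply the first claim on that space.
\end{proof}

We can now prove the existence of the value.

\begin{theorem}\label{main}
Assume (H2) and either (H1) or (H1$'$). For every $\eps>0$ there are integers $N$ and $\ell$ with the following property. For any subfiltrations $\mathbb G^1,\mathbb G^2$, there exist $\mu\in\Delta_N(\cT^1)$ and $\nu\in\Delta_N(\cT^2)$, supported by $\mathbb D_\ell$-valued stopping times, such that
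\begin{equation}\label{epsopt}
\sup_{\tau\in\cT^1}J(\tau,\nu)-\inf_{\sigma\in\cT^2}J(\mu,\sigma)\leq\eps.
\end{equation}
In particular, the game has a mixed value. Under (H1), the same is true for $J_\Phi$.
\end{theorem}

\begin{proof}
We treat $J_\Phi$ under (H1). The case (H1$'$) is deduced from it in the Appendix.

For a stopping time $\theta$, let $\lceil\theta\rceil=\min\{t\in\mathbb D_\ell:t\geq\theta\}$. This operation maps each $\cT^i$ into itself. Let
\[
w_\ell=\sup\{|L_t-L_s|+|U_t-U_s|:|t-s|\leq T2^{-\ell}\},
\]
so that $\|w_\ell\|_2\to0$. We claim that
\begin{equation}\label{round}
\begin{split}
&R(\tau,\lceil\sigma\rceil)\leq R(\tau,\sigma)+w_\ell\quad\text{if $\tau$ is $\mathbb D_\ell$-valued},\\
&R(\lceil\tau\rceil,\sigma)\geq R(\tau,\sigma)-w_\ell\quad\text{if $\sigma$ is $\mathbb D_\ell$-valued}.
\end{split}
\end{equation}
In the first line, the payoff is unchanged on $\{\tau\leq\sigma\}$. On $\{\sigma<\tau\}$ we have $\lceil\sigma\rceil\leq\tau$, so (H2) gives $R(\tau,\lceil\sigma\rceil)\leq U_{\lceil\sigma\rceil}\leq U_\sigma+w_\ell$. In the second line, the payoff is unchanged if $\sigma<\tau$ or $\tau=T$. Otherwise $\lceil\tau\rceil\leq\sigma$ and $R(\lceil\tau\rceil,\sigma)\geq L_{\lceil\tau\rceil}\geq L_\tau-w_\ell$.

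Rounding moves $\tau\wedge\sigma$ by at most $T2^{-\ell}$. By Lemma \ref{estimate}, we can therefore fix $\ell$ such that, in the two respective cases,
\begin{equation}\label{roundJ}
J_\Phi(\tau,\lceil\sigma\rceil)\leq J_\Phi(\tau,\sigma)+\eps/4,\qquad J_\Phi(\lceil\tau\rceil,\sigma)\geq J_\Phi(\tau,\sigma)-\eps/4.
\end{equation}
By Proposition \ref{stable}, there is $k$ such that mixtures of $\mathbb D_\ell$-valued $\mathbb F$-stopping times admit no $(\eps/4)$-ladder of length $k$. This property passes to subsets of stopping times. Proposition \ref{minimax}, with $N=2k^2$, thus gives $\mu$ and $\nu$ whose gap is at most $\eps/2$ against the $\mathbb D_\ell$-valued elements of $\cT^1$ and $\cT^2$. By \eqref{roundJ}, their gap against all elements is at most $\eps$. Neither $\ell$ nor $k$ depends on the subfiltrations.
\end{proof}

We next give the conditional form of the theorem, which corresponds to the criterion in \cite{Li}. Let $\cT^i_t=\{\tau\in\cT^i:\tau\geq t\}$ and $J_t(\tau,\sigma)=\E[y_t^{\tau,\sigma}|\G^1_t\cap\G^2_t]$.

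\begin{corollary}
Under the assumptions of Theorem \ref{main}, for every $t\in[0,T]$,
\[
\esssup_{\mu\in\Delta(\cT^1_t)}\essinf_{\sigma\in\cT^2_t}J_t(\mu,\sigma)=\essinf_{\nu\in\Delta(\cT^2_t)}\esssup_{\tau\in\cT^1_t}J_t(\tau,\nu)\quad\text{a.s.}
\]
\end{corollary}

\begin{proof}
The inequality $\leq$ is clear, and all $|J_t(\tau,\sigma)|$ are dominated by one integrable random variable. Apply Theorem \ref{main} on $[t,T]$, with initial $\sigma$-algebra $\F_t$ and Brownian motion $B_{t+\cdot}-B_t$. Let $\mu,\nu$ satisfy \eqref{epsopt} for the criterion $\E[y_t^{\tau,\sigma}]$. Stopping times in $\cT_t^i$ can be pasted on events of $\G^1_t\cap\G^2_t$, and the solutions to \eqref{bsde} are pasted accordingly. Hence $\{J_t(\mu,\sigma)\}_\sigma$ is directed downward and $\{J_t(\tau,\nu)\}_\tau$ is directed upward. It follows that
\[
\E\Big[\esssup_\tau J_t(\tau,\nu)-\essinf_\sigma J_t(\mu,\sigma)\Big]=\sup_\tau\E[J_t(\tau,\nu)]-\inf_\sigma\E[J_t(\mu,\sigma)]\leq\eps.
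\]
Letting $\eps\to0$ gives the result.
\end{proof}

\begin{remark}
(i) For $f=0$, the existence of the value is due to \cite{DMP}, where more general filtrations and payoffs are allowed and saddle points are obtained. For nonlinear $f$ we do not claim that optimal strategies exist, and our proof gives no explicit bound for $N$.

(ii) Condition (H2) orders $L_T,\xi,U_T$ pointwise, whereas \cite{Li} orders only their conditional expectations. On the other hand, we use neither the strict separation of the obstacles nor the Mokobodzki condition.
\end{remark}

\section{Characterization of the drivers for which a value exists}

In this section $\F_0$ is trivial and $f:\R^d\to\R$ satisfies
\begin{equation}\label{auto}
f(0)=0,\qquad|f(z)-f(z')|\leq\lambda(1+|z|+|z'|)|z-z'|.
\end{equation}
By \emph{bounded data} we mean a bounded triple $(\xi,L,U)$ satisfying (H2).

\begin{theorem}\label{classification}
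Assume \eqref{auto}.
\begin{itemize}
\item[(a)] The game has a pure value for all bounded data and all $\mathbb G^1=\mathbb G^2$ if and only if
\begin{equation}\label{entropic}
f(z)=b\cdot z+\frac\gamma2|z|^2\quad\text{for some }b\in\R^d,\ \gamma\in\R.
\end{equation}
\item[(b)] The game has a mixed value for all bounded data and all $\mathbb G^1,\mathbb G^2$ if and only if $f(z)/|z|^2$ converges as $|z|\to\infty$. If it does not converge, there are bounded data, a subfiltration $\mathbb G^1=\mathbb G^2$ and sequences $\tau^n\in\cT^1$, $\sigma^n\in\cT^2$ such that
\begin{equation}\label{race}
\sup_{\tau\in\cT^1}\limsup_{n\to\infty}J(\tau,\sigma^n)<\inf_{\sigma\in\cT^2}\liminf_{n\to\infty}J(\tau^n,\sigma).
\end{equation}
\end{itemize}
\end{theorem}

By Fatou's lemma, \eqref{race} excludes a value even if the players may use arbitrary countably additive mixtures of stopping times for which the payoff is measurable.

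Brownian scaling replaces $f$ by $cf(\cdot/\sqrt c)$, which affects none of the conditions on $f$. We therefore take $T=4$. For a bounded $\F_T$-measurable $\zeta$, let $\cE_t(\zeta)$ be the solution at time $t$ to the BSDE with driver $f$ and terminal value $\zeta$, and put $\cE=\cE_0$. Since $f(0)=0$, we have $J(\tau,\sigma)=\cE(R(\tau,\sigma))$. The following properties are consequences of Proposition \ref{facts}.
\begin{itemize}
\item[(E1)] $\cE(0)=0$, $\cE(\zeta+c)=\cE(\zeta)+c$ and $\cE(\cE_t(\zeta))=\cE(\zeta)$. If $F\in\F_t$, then $\cE_t(\zeta I_F+\zeta'I_{F^c})=\cE_t(\zeta)I_F+\cE_t(\zeta')I_{F^c}$. If $\zeta$ depends only on the increments of $B$ after $t$, then $\cE_t(\zeta)=\cE(\zeta)$.
\item[(E2)] If $\zeta\leq\zeta'$, then $\cE(\zeta)\leq\cE(\zeta')$, with equality only if $\zeta=\zeta'$ a.s.
\item[(E3)] On every bounded subset of $L^\infty$, $\cE$ is Lipschitz for some $L^q$-norm with $q<\infty$.
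\end{itemize}

We first construct games in which each player effectively chooses an event. A \emph{split triple} $(A,X,X')$ consists of $A\in\F_3$ with $0<\P(A)<1$ and bounded $\F_3$-measurable $X,X'$ such that $X=0$ on $A^c$ and $X'=0$ on $A$. Let $c=1+\|X\|_\infty+\|X'\|_\infty$ and $\varphi(t)=(1-|2t-7|)^+$. We associate with the triple the bounded data
\begin{equation}\label{data}
\xi=0,\qquad L_t=-c+\varphi(t)(X+c)I_A,\qquad U_t=c+\varphi(t)(X'-c)I_{A^c}.
\end{equation}

\begin{lemma}\label{gadget}
Let $\mathbb G^1=\mathbb G^2=\mathbb G$, where $A\in\G_3$ and $\G_t=\G_3$ for $t\geq3$. For $F,G\in\G_3$, let $\tau_F=7/2$ on $A\cap F$ and $\sigma_G=7/2$ on $A^c\cap G$, both being equal to $T$ elsewhere. Then, for the data \eqref{data},
\[
J(\tau_F,\sigma_G)=K(F,G):=\cE(XI_F+X'I_G),
\]
and for all $\mathbb G$-stopping times $\tau,\sigma$,
\[
J(\tau,\sigma_G)\leq K(\{\tau<T\},G),\qquad J(\tau_F,\sigma)\geq K(F,\{\sigma<T\}).
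\]
Consequently, the pure and mixed upper and lower values of $J$ are those of $K$.
\end{lemma}

\begin{proof}
The first identity is immediate. On $A$ we have $\sigma_G=T$ and $L\leq X$, so $R(\tau,\sigma_G)\leq XI_{\{\tau<T\}}$. On $A^c$, $R(\tau,\sigma_G)$ equals either $-c$ or $X'I_G$. Thus $R(\tau,\sigma_G)\leq XI_{\{\tau<T\}}+X'I_G$, and (E2) applies. The other inequality is symmetric.
\end{proof}

Next, we expand $\cE$ for small payoffs that are revealed in a short time. For $r\geq1$ and $\zeta\in L^2(\F_2)$, put
\[
f_r(z)=\frac{f(rz)}{r^2},\qquad Q_r(\zeta)=\E\int_0^2f_r(\cZ_t(\zeta))dt.
\]
The functional $Q_r$ is invariant under the addition of constants, $Q_r(0)=0$, and by \eqref{auto},
\begin{equation}\label{Qlip}
|Q_r(\zeta)-Q_r(\zeta')|\leq\lambda\big(\sqrt2/r+\|\zeta\|_2+\|\zeta'\|_2\big)\|\zeta-\zeta'\|_2.
\end{equation}
For $s\in[0,1]$ and $h\in(0,1]$, let $\zeta^{s,h}$ be obtained from $\zeta$ by substituting the Brownian motion $h^{-1/2}(B_{s+h\cdot}-B_s)$ for $B$. We use the same notation for events.

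\begin{lemma}\label{expansion}
Let $\zeta$ be bounded and $\F_2$-measurable, $\eps\in(0,1]$, $r\geq1$ and $h=\eps^2/r^2$. Then
\[
\big|\cE(\eps\zeta^{s,h})-\eps\E[\zeta]-\eps^2Q_r(\zeta)\big|\leq C\eps^3,
\]
where $C$ depends only on $\lambda$ and a bound for $\|\zeta\|_\infty$.
\end{lemma}

\begin{proof}
By scaling, $\cE(\eps\zeta^{s,h})=\eps Y_0$, where $(Y,Z)$ solves the BSDE on $[0,2]$ with terminal value $\zeta$ and driver $\eps f_r$. This driver satisfies \eqref{auto}, so Proposition \ref{facts} gives $\|\int_0^2f_r(Z_t)dt\|_2\leq C$. Since $Z=\cZ(\zeta+\eps\int_0^2f_r(Z_t)dt)$, the $\mathcal H^2$-distance between $Z$ and $\cZ(\zeta)$ is at most $C\eps$. Hence
$Y_0=\E[\zeta]+\eps\E\int_0^2f_r(Z_t)dt=\E[\zeta]+\eps Q_r(\zeta)+O(\eps^2)$.
\end{proof}

The following lemma shows that every driver outside \eqref{entropic} produces a biased game of matching pennies.

\begin{lemma}\label{pennies}
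Suppose that \eqref{entropic} fails. There is $\iota\in\{-1,1\}$ with the following property. For every $p\in(0,1/2)$ and all sufficiently small $\eps>0$, there is a split triple, depending only on the increments of $B$ on $[1,3]$, such that
\begin{equation}\label{matrix}
\cE(xX+yX')=\iota\eps\big((x-p)(y-p)-p^2\big),\qquad x,y\in\{0,1\}.
\end{equation}
\end{lemma}

\begin{proof}
\textbf{Step 1.} We show that some split triple depending only on these increments satisfies
\begin{equation}\label{interaction}
\cE(X)=\cE(X')=0,\qquad\cE(X+X')\neq0.
\end{equation}
Suppose that there is none. Let $A=\{B^1_2>B^1_1\}$, where $B^1$ is the first component of $B$. Let $\zeta,\zeta'$ be bounded, centered and $\F_2$-measurable, with $\zeta=0$ on $A^c$ and $\zeta'=0$ on $A$. Write $Q=Q_1$. By Lemma \ref{expansion}, uniformly in $a\in[-1,1]$,
\[
\eps^{-1}\cE\big(\eps(\zeta+aI_A)^{1,\eps^2}\big)=\frac a2+\eps Q(\zeta+aI_A)+O(\eps^2).
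\]
For small $\eps$, the left-hand side therefore vanishes at some $a=O(\eps)$, and \eqref{Qlip} gives $a/2=-\eps Q(\zeta)+O(\eps^2)$. Choose $a'$ in the same way for $\zeta'$ and $A^c$. By our supposition, $\cE$ also vanishes at the sum of the two payoffs. Hence $(a+a')/2+\eps Q(\zeta+\zeta')=O(\eps^2)$, and letting $\eps\to0$ yields
\[
Q(\zeta+\zeta')=Q(\zeta)+Q(\zeta').
\]
By symmetric truncation and \eqref{Qlip}, this identity extends to $\zeta=2(z\cdot B_1)I_A$ and $\zeta'=2(z'\cdot B_1)I_{A^c}$.

Write $I_A=\frac12+\int_1^2H_tdB_t$, where $H$ is independent of $\F_1$. The function
\[
g(z)=\E\int_1^2f\big(2(z\cdot B_1)H_t\big)dt
\]
depends only on $|z|$, and $g(0)=0$. The integrand of $\zeta$ is $z$ on $[0,1]$ and $2(z\cdot B_1)H$ on $[1,2]$. That of $\zeta'$ is $z'$ on $[0,1]$ and $-2(z'\cdot B_1)H$ on $[1,2]$. The identity thus becomes
\[
f(z+z')+g(z-z')=f(z)+f(z')+g(z)+g(z').
\]
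Replacing $(z,z')$ by $(-z,-z')$ and subtracting shows that the odd part of $f$ is additive, hence linear. The even part $f_e$ satisfies the same equation as $f$. Taking $z'=z$ and $z'=-z$ gives $f_e(2z)=2f_e(z)+2g(z)=g(2z)$. So $f_e=g$ is continuous and satisfies the parallelogram law. It is therefore a quadratic form, and it is radial. This gives \eqref{entropic}, a contradiction.

\textbf{Step 2.} Take a triple satisfying \eqref{interaction}, and let $\iota$ be the sign of $\cE(X+X')$. By (E2), $\cE(-I_A)<0<\cE(I_A)$. By (E2) and (E3), for $u\in[0,1]$ and $v$ near $0$ the equation $\cE(uX+aI_A)=v$ has a unique solution $a(u,v)$, and $|a(u,v)|\leq1+\|X\|_\infty$. Uniqueness and boundedness imply that $a$ is continuous. Moreover, $a(1,0)=0$ and $a(0,v)$ has the sign of $v$. Define $a'(u,v)$ likewise from $X'$ and $A^c$.

For $v=-\iota\eps p$, consider the continuous function
\[
u\mapsto\iota\,\cE\big(uX+a(u,v)I_A+uX'+a'(u,v)I_{A^c}\big).
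\]
It is negative at $u=0$. At $u=1$, it tends to $|\cE(X+X')|>0$ as $\eps\to0$. For small $\eps$, it thus takes the value $\eps(1-2p)$ at some $u$. The triple $(A,uX+aI_A,uX'+a'I_{A^c})$ then satisfies \eqref{matrix}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{classification} (a)]
Assume \eqref{entropic}. Let $\Psi(x)=(e^{\gamma x}-1)/\gamma$, with $\Psi(x)=x$ if $\gamma=0$, and let $d\Q=\exp(b\cdot B_T-|b|^2T/2)d\P$. It\^o's formula gives $\Psi(J(\tau,\sigma))=\E^\Q[\Psi(R(\tau,\sigma))]$. For $\mathbb D_\ell$-valued $\mathbb G$-stopping times, we may replace $\Psi(L_t)$, $\Psi(U_t)$ and $\Psi(\xi)$ in this expectation by their $\Q$-conditional expectations given $\G_t$, $\G_t$ and $\G_T$. We obtain a discrete time Dynkin game with ordered adapted payoffs, which has a pure saddle point by backward induction (see \cite[Chapter VI]{Neveu}). By \eqref{round}, (E2) and (E3), the gap of this pair in the continuous time game tends to $0$ as $\ell\to\infty$. So a pure value exists.

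Conversely, suppose that \eqref{entropic} fails, and take a triple from Lemma \ref{pennies}. Let $\G_t$ be trivial for $t<3$ and equal to $\sigma(A)$ for $t\geq3$. By Lemma \ref{gadget}, the game has the upper and lower values of the matrix \eqref{matrix}. There is no pure value, since
\[
\max_x\min_y\iota(x-p)(y-p)<0<\min_y\max_x\iota(x-p)(y-p).
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{classification} (b)]
If $f(z)/|z|^2$ converges, then (H1$'$) holds and Theorem \ref{main} applies. Suppose now that the upper and lower limits of $f(z)/|z|^2$ satisfy $\beta_+>\beta_-$. They lie in $[-\lambda,\lambda]$. Then \eqref{entropic} fails, and we take $\iota$ from Lemma \ref{pennies}. Fix $p\in(0,1/2)$ so small that
\begin{equation}\label{choicep}
(\beta_+-\beta_-)(1-p)^3>4\lambda p.
\end{equation}

\textbf{Step 1.} Let $\beta\in\{\beta_+,\beta_-\}$. We claim that for all small $\eps>0$ there are events $F_n\in\F_1$ such that, for every $G\in\F_1$,
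\begin{equation}\label{coin}
\limsup_{n\to\infty}\Big|\eps^{-2}\cE\big(\iota\eps(I_{F_n}-p)(I_G-p)\big)-\beta p^2(1-p)^3\Big|\leq2\lambda p^3.
\end{equation}
By \eqref{auto} and compactness of the sphere, there are a unit vector $e$ and $\rho_n\to\infty$ with $f(\rho_ne)/\rho_n^2\to\beta$. For $\kappa>0$, let $\vartheta$ be the exit time of $p+\iota\kappa e\cdot B$ from $(0,1)$, and put $\zeta=p+\iota\kappa e\cdot B_{\vartheta\wedge1}$. Then $\E[\zeta]=p$ and $\cZ_t(\zeta)=\iota\kappa eI_{\{t<\vartheta\wedge1\}}$. As $\kappa\to\infty$,
\[
\P(0<\zeta<1)\to0,\qquad\Var(\zeta)=\kappa^2\E[\vartheta\wedge1]\uparrow p(1-p).
\]
Set $r_n=\rho_n/((1-p)\kappa)$, discarding the terms with $r_n<1$. A direct computation and \eqref{Qlip} give
\begin{equation}\label{twoQ}
\lim_nQ_{r_n}(\iota(1-p)\zeta)=\beta(1-p)^2\Var(\zeta),\qquad\limsup_n|Q_{r_n}(-\iota p\zeta)|\leq\lambda p^2\Var(\zeta)\leq\lambda p^3.
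\end{equation}

Since $\F_1$ is atomless, for small $\eps$ there is $F\in\F_1$, containing or contained in $\{\zeta=1\}$, with
\[
\P(F)=p-\iota\eps\beta p(1-p)^3.
\]
Then $\|I_F-\zeta\|_2\to0$ as $\kappa\to\infty$ and $\eps\to0$. Let $h_n=\eps^2/r_n^2$ and $F_n=F^{1-h_n,h_n}$. This event depends only on the increments of $B$ on $[1-h_n,1]$. For $y\in\{0,1\}$, put $m_n(y)=\cE(\iota\eps(I_{F_n}-p)(y-p))$. By Lemma \ref{expansion} and \eqref{Qlip},
\[
\eps^{-2}m_n(y)=-(y-p)\beta p(1-p)^3+Q_{r_n}(\iota(y-p)\zeta)+O(\eps+\|I_F-\zeta\|_2),
\]
with a constant depending only on $\lambda$. For $y=0$, the first term is $\beta p^2(1-p)^3$ and the second is controlled by \eqref{twoQ}. For $y=1$, as $n\to\infty$ and then $\kappa\to\infty$, the sum of the first two terms tends to
\[
-\beta p(1-p)^4+\beta p(1-p)^3=\beta p^2(1-p)^3.
\]
Hence we can fix $\kappa$ such that, for all small $\eps$,
\[
\limsup_n\big|\eps^{-2}m_n(y)-\beta p^2(1-p)^3\big|\leq2\lambda p^3,\qquad y\in\{0,1\}.
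\]

If $G\in\F_t$ for some $t<1$, then (E1) gives $\cE(\iota\eps(I_{F_n}-p)(I_G-p))=\cE(m_n(I_G))$ for large $n$. This number lies between $m_n(0)$ and $m_n(1)$, which proves \eqref{coin} for such $G$. Every event of $\F_1$ is a limit in probability of such events, and by (E3) the resulting error is uniform in $n$. The claim follows.

\textbf{Step 2.} Fix $\eps$ so small that Lemma \ref{pennies} and Step 1 apply, and denote by $F_n^\pm$ the events obtained for $\beta_\pm$. Use the data \eqref{data} of the triple in Lemma \ref{pennies}. Let $\G_t=\F_{t\wedge1}$ for $t<3$ and $\G_t=\F_1\vee\sigma(A)$ for $t\geq3$. On each of $A$ and $A^c$, an event of $\G_3$ coincides with an event of $\F_1$. So it suffices to consider $K(F,G)$ for $F,G\in\F_1$. Conditioning at time $1$ and using (E1) and \eqref{matrix}, we get
\[
K(F,G)=\cE\big(\iota\eps(I_F-p)(I_G-p)\big)-\iota\eps p^2,
\]
which is symmetric in $F$ and $G$. Put $\tau^n=\tau_{F_n^+}$ and $\sigma^n=\sigma_{F_n^-}$. By Lemma \ref{gadget} and \eqref{coin}, for all $\tau$ and $\sigma$,
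\begin{align*}
\liminf_nJ(\tau^n,\sigma)&\geq\eps^2\big(\beta_+p^2(1-p)^3-2\lambda p^3\big)-\iota\eps p^2,\\
\limsup_nJ(\tau,\sigma^n)&\leq\eps^2\big(\beta_-p^2(1-p)^3+2\lambda p^3\big)-\iota\eps p^2.
\end{align*}
Together with \eqref{choicep}, this proves \eqref{race}, and there is no mixed value.
\end{proof}

The subfiltrations used in these proofs reveal the event $A$ at a fixed time, so they are not quasi-left-continuous. The next example shows that randomization is also needed under all the standing assumptions of \cite{Li}.

\begin{example}\label{example}\upshape
Let $d=2$ and $f(z)=|z_1|$. Let $\mathbb G^1=\mathbb G^2=\mathbb G$ be the augmented filtration of the process $B^2_{(t\vee2)\wedge3}-B^2_2$. Put $A=\{B^2_3>B^2_2\}$, $\eta=\operatorname{sign}(B^1_1)$, $X=\eta I_A$ and $X'=-\eta I_{A^c}$, and use the data \eqref{data}. The obstacles are bounded, Lipschitz in time and satisfy $U-L\geq1$.

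For $F,G\in\G_3$, write $x=\P(A\cap F)$ and $y=\P(A^c\cap G)$, which range over $[0,1/2]$. The driver ignores $z_2$, so $\cE_2(XI_F+X'I_G)=\eta(x-y)$. By homogeneity and symmetry,
\[
K(F,G)=c_0|x-y|,\qquad c_0=\cE(\eta)=\cE(-\eta)>0.
\]
The pure lower and upper values are $0$ and $c_0/4$. The mixed value is $c_0/4$: the first player mixes $x=0$ and $x=1/2$ with equal weights, and the second plays $y=1/4$. However, $\E[L_t|\G_t]\leq0\leq\E[U_t|\G_t]$, so the solution to \eqref{dcr}, which is unique by Theorem 3.6 in \cite{Li}, is identically zero. It therefore does not give the value.

Finally, take $F$ with $\P(A\cap F)=1/4$. The equal mixture of $\tau_F$ and $\tau_{F^c}$ has the same conditional law given $\F_T$ as the equal mixture of $\tau_\emptyset$ and $\tau_\Omega$. Against $y=1/4$, the first earns $0$ and the second earns $c_0/4$.
\end{example}

\begin{remark}
Theorem \ref{classification} (a) resembles the result of Kupper and Schachermayer \cite{KS} that time consistency and law invariance single out the entropic risk measures. Here no law invariance is assumed. The entropic form is forced by the existence of pure values under partial information.
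\end{remark}

\section{Approximation by matrix games}

We return to the setting of Section 3 and show that the value can be computed from finitely many observations. For $i=1,2$, let $\mathbb G^{i,n}$ be subfiltrations of $\mathbb G^i$ which increase with $n$. Assume that each $\G_T^{i,n}$ is finite and that $\bigvee_n\G_t^{i,n}=\G_t^i$ up to null sets for every $t$. Let $\cT^{i,n}$ be the finite set of $\mathbb D_n$-valued $\mathbb G^{i,n}$-stopping times. We denote by $V_{n,m}$ the mixed value of the matrix game $J$ on $\cT^{1,n}\times\cT^{2,m}$.

\begin{proposition}\label{approx}
Under the assumptions of Theorem \ref{main}, $V_{n,m}\to V$ as $n,m\to\infty$, with no restriction on the relative speed of $n$ and $m$.
\end{proposition}

\begin{proof}
Let $\eps>0$ and take $\ell$ and $\mu$ from Theorem \ref{main}, so that $\inf_\sigma J(\mu,\sigma)\geq V-\eps$. For $\tau$ in the support of $\mu$ and $n\geq\ell$, define
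\[
\tau_n=\min\{t\in\mathbb D_\ell:\P(\tau\leq t|\G_t^{1,n})>1/2\}\wedge T\in\cT^{1,n}.
\]
By martingale convergence, $\P(\tau_n\neq\tau)\to0$. Under (H1), Lemma \ref{estimate} and dominated convergence give
\[
\sup_\sigma|J_\Phi(\tau_n,\sigma)-J_\Phi(\tau,\sigma)|\to0.
\]
Under (H1$'$) the same holds for $J$, because the Appendix represents $J$ as a uniform limit of such criteria. Replacing each $\tau$ by $\tau_n$ in $\mu$, we obtain $V_{n,m}\geq V-2\eps$ for all large $n$ and all $m$. Symmetrically, $V_{n,m}\leq V+2\eps$ for all large $m$ and all $n$.
\end{proof}

\appendix
\renewcommand\thesection{Appendix}
\section{ }
\renewcommand\thesection{A}
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}

We prove Theorem \ref{main} under (H1$'$). The following facts on quadratic BSDEs are standard; see \cite{Kob} and \cite[Chapter 7]{Zhang}, and \cite[Chapters 2 and 3]{Kaz} for the estimates on BMO martingales.

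\begin{proposition}\label{facts}
Let $f$ satisfy \eqref{quad} and let $\zeta$ be $\F_T$-measurable with $|\zeta|\leq\lambda$. The BSDE with data $(\zeta,f)$ has a unique solution $(y,z)$ with $y$ bounded and $z\in\mathcal H^2$. There are $C_0$ and $q>1$, depending only on $\lambda$ and $T$, such that
\[
|y|\leq C_0,\qquad\Big\|\int_0^T|z_t|^2dt\Big\|_2\leq C_0,
\]
and such that the following holds. If $(y',z')$ corresponds to other data $(\zeta',f')$ satisfying the same conditions, then
\begin{equation}\label{linear}
y_0-y'_0=\E^\Q\Big[\Gamma_T(\zeta-\zeta')+\int_0^T\Gamma_s(f-f')(s,y'_s,z'_s)ds\Big|\F_0\Big].
\end{equation}
Here $\Gamma$ is a process with values in $[e^{-\lambda T},e^{\lambda T}]$, and $\Q\sim\P$ is a probability measure which agrees with $\P$ on $\F_0$ and satisfies $\|d\Q/d\P\|_q\leq C_0$ and $\E^\Q\int_0^T|z'_t|^2dt\leq C_0$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{main} under (H1$'$)]
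\textbf{Step 1.} Let $g(t,y,z)=f(t,y,z)-\frac\gamma2|z|^2$, let $\Pi_r$ be the projection of $\R^d$ onto the ball of radius $r$, and put
\[
f^r(t,y,z)=\frac\gamma2|z|^2+g(t,y,\Pi_rz).
\]
After increasing $\lambda$, the drivers $f$ and $f^r$ satisfy \eqref{quad} with the same constant, and $|R(\tau,\sigma)|\leq\lambda$. These drivers still satisfy \eqref{quad} when multiplied by $I_{\{s<\tau\wedge\sigma\}}$. Let $C_0\geq\lambda$ be as in Proposition \ref{facts}. By \eqref{quad} and \eqref{iso},
\[
\eps_r:=2\sup\{|g(t,y,z)|/|z|^2:(t,\omega)\in[0,T]\times\Omega,\ |y|\leq C_0,\ |z|\geq r\}\to0\quad\text{as }r\to\infty.
\]
For $|y|\leq C_0$ we have $|f-f^r|(t,y,z)\leq\eps_r|z|^2$. If $J^r$ is the criterion associated with $f^r$, then \eqref{linear} yields
\begin{equation}\label{uniform}
\sup_{\tau,\sigma}|J(\tau,\sigma)-J^r(\tau,\sigma)|\leq e^{\lambda T}C_0\eps_r,
\end{equation}
where the supremum is over all $\mathbb F$-stopping times.

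\textbf{Step 2.} Let $\Psi(x)=(e^{\gamma x}-1)/\gamma$, with $\Psi(x)=x$ if $\gamma=0$. This function is increasing. Define the nondecreasing Lipschitz function
\[
\Phi(x)=\Psi^{-1}\big((x\vee\Psi(-C_0))\wedge\Psi(C_0)\big)
\]
and the driver
\[
\tilde f(t,x,w)=e^{\gamma\Phi(x)}g\big(t,\Phi(x),\Pi_r(e^{-\gamma\Phi(x)}w)\big).
\]
The function $g$ is bounded and Lipschitz on $\{|y|\leq C_0,|z|\leq r\}$. The map $(c,w)\mapsto\Pi_r(cw)$ is Lipschitz when $c$ ranges over a compact subset of $(0,\infty)$. Hence $\tilde f$ satisfies (H1).

Let $(y,z)$ solve \eqref{bsde} with the driver $f^r$, and recall that $z=0$ after $\tau\wedge\sigma$. By It\^o's formula, $(\Psi(y),e^{\gamma y}z)$ solves \eqref{bsde} with the driver $\tilde f$ and the data $(\Psi(\xi),\Psi(L),\Psi(U))$, which satisfy (H2). Since $y_0=\Phi(\Psi(y_0))$, $J^r$ is the criterion $J_\Phi$ of this Lipschitz game. Choose $r$ so that the right-hand side of \eqref{uniform} is at most $\eps/4$. The Lipschitz case of Theorem \ref{main}, applied to $J^r$ with $\eps/2$, then gives \eqref{epsopt} for $J$.
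\end{proof}

\end{document}
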